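# Opinion Dynamics with Stubborn Agents: A Short Proof for Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a social network repeatedly average their neighbors' opinions, and some of them stay attached to their own initial opinions. For a finite, connected, undirected network with at least one such stubborn agent, Ghaderi and Srikant showed that synchronous updates converge to a unique equilibrium, which they described by hitting probabilities and by voltages. They also bounded the convergence time $T=1/(1-\lambda_A)$, where $\lambda_A$ is the largest eigenvalue of the update matrix, from above by path congestions and from below by cuts. We give one short proof of all these statements. It examines the error that shrinks least in a single round, and it uses only compactness, the Cauchy–Schwarz inequality and one step of a random walk. It needs no Perron–Frobenius theorem, diagonalization, matrix inversion or separate proof of stability. The proof allows any symmetric positive edge weights and removes a factor of $2$ from both upper bounds. The resulting constant is best possible.

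## I. Introduction

When people listen to their friends but hold on to part of what they first believed, where do their opinions settle, and how soon? Ghaderi and Srikant [1] answered both questions for a game in which each agent pays for disagreeing with its neighbors and, if it is stubborn, for leaving its initial opinion.

Their main result is a sequence of six statements, Lemmas 3–8 of [1], on the equilibrium and the speed of convergence when stubborn agents are present. We collect these statements in one theorem and prove it from first principles. The idea is to estimate the speed first. Convergence and uniqueness then follow without further work.

### A. Related Work

The update rule belongs to the averaging models of DeGroot [2] and of Friedkin and Johnsen [3]. Its reading as a best response appears in [4]. The link between averaging, hitting probabilities and voltages is classical [5], and Gionis, Terzi and Tsaparas [6] also describe the equilibrium by an absorbing walk on an enlarged graph.

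The analysis in [1] and the later treatments [7], [8] follow a common plan. They first establish stability, through the Perron–Frobenius theorem or a reachability argument for substochastic matrices. They then sum a matrix series to find the limit, and diagonalize a symmetrized matrix to find the rate on undirected graphs. If only the equilibrium is wanted, a stopped random walk gives a quicker route. That route needs its own proof that the walk is absorbed, and it does not give the eigenvalue bounds.

Path bounds on eigenvalues come from Diaconis and Stroock [9] and Sinclair [10]. Assigning lengths to edges unifies the two bounds; see Kahale [11] and Saloff-Coste [12]. The closest antecedent of our Lemma 2 is the version with an absorbing boundary in Mourrat [13, Section 5], which is based on the variational formula for the principal eigenvalue. According to [1], a bound resembling their second one, but without the factor $2$, is reported without proof by Montanari and Saberi [14].

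Our other devices are also standard. Lemma 1 combines the textbook construction of an extreme eigenvalue of a symmetric operator [15, Chapter 5] with the familiar passage from a vector to its absolute value. Deducing uniqueness from a Poincaré inequality is the usual method for Dirichlet problems in analysis.

### B. Contributions

Our contribution is a shorter arrangement of these classical devices, in which several stages of the earlier proofs disappear. We work with the worst one-round contraction factor $\sigma$ of the error.

| Task | Earlier proofs [1], [7], [8], [13] | This proof |
|---|---|---|
| Show $\lambda_A<1$ | Separate stability argument | Follows from the path bound |
| Find the limit | Matrix series and inverse | Subtract the candidate |
| Obtain the rate | Diagonalization | Definition of $\sigma$ |
| Relate the rate to $\lambda_A$ | Perron–Frobenius theorem | One expanded square |
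| Bound $T$ | Variational formula over all test functions | One eigenvector and one indicator |

The Cauchy–Schwarz estimate along a path remains, and we prove it in full. No result of [1] or of the other references is used as an input.

The argument also gives slightly more. By counting each edge only in its downhill direction, it replaces the bounds $T\le 2\xi$ and $T\le 2\eta$ of [1] by $T\le\xi$ and $T\le\eta$. It does not require the update matrix to be irreducible, a property that fails when some agent is fully stubborn.

We do not revisit the case without stubborn agents, which [1] reviews as known, or the applications of the bounds to particular graph families.

### C. Organization

Section II sets up the model. Section III states the theorem and the two lemmas behind it, and shows that the bounds are sharp. Section IV closes with some remarks. Appendices A–C contain the complete proofs.

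### D. Basic notations

Absolute values of vectors and inequalities between vectors are taken entry by entry. We write $s^+=\max(s,0)$, and $\mathbf 1_B$ for the indicator of a set $B$. An oriented edge is written $(j,k)$, and a sum $\sum_{(j,k)}$ with no stated range runs over both orientations of every edge.

## II. Model and Definitions

Let $\mathcal G(\mathcal V,\mathcal E)$ be a finite, connected, undirected graph. Its edges have weights $w_{ij}=w_{ji}>0$, and $w_{ij}=0$ for non-adjacent pairs. Unit weights give the setting of [1]. Put $d_i=\sum_{j\in\mathcal V}w_{ij}$.

Agent $i$ has an initial opinion $x_i(0)\in\mathbb R$ and a stubbornness $K_i\in[0,\infty]$. The set $\mathcal S_F$ of *fully stubborn* agents consists of those with $K_i=\infty$; they never change their opinions. The set $\mathcal S_P$ of *partially stubborn* agents consists of those with $0<K_i<\infty$. We assume that $\mathcal S_F\cup\mathcal S_P\neq\emptyset$. We also assume that $U:=\mathcal V\setminus\mathcal S_F\ne\emptyset$, since otherwise no opinion moves.

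An agent $i\in U$ has the cost $\frac12\sum_{j\in\mathcal V}w_{ij}(x_i-x_j)^2+\frac12K_i(x_i-x_i(0))^2$. In each round all these agents play their best responses:

$$
x_i(t+1)=\frac{\sum_{j\in\mathcal V}w_{ij}x_j(t)+K_ix_i(0)}{d_i+K_i}. \tag{1}
$$

The update matrix $A$, indexed by $\mathcal V$, has entries $A_{ij}=w_{ij}/(d_i+K_i)$ for $i\in U$ and zero rows for $i\in\mathcal S_F$. Its largest eigenvalue is $\lambda_A$. Following [1], we call $T=1/(1-\lambda_A)$ the *convergence time*.

As in [1], we form a graph $\hat{\mathcal G}(\hat{\mathcal V},\hat{\mathcal E})$ by attaching to each $i\in\mathcal S_P$ a new vertex $u_i$, through an edge of weight $K_i$. This vertex holds the opinion $x_i(0)$ at all times. Let

$$
D=\mathcal S_F\cup\{u_i:i\in\mathcal S_P\},\qquad w_i=\sum_{j\in\hat{\mathcal V}}w_{ij},\qquad P_{ij}=\frac{w_{ij}}{w_i}.
$$

Then $\hat{\mathcal V}$ is the disjoint union of $U$ and $D$. Opinions on $D$ are constant, and (1) becomes

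$$
x_i(t+1)=\sum_{j\in\hat{\mathcal V}}P_{ij}x_j(t),\qquad i\in U. \tag{2}
$$

An *equilibrium* is a vector $z$ in which every agent already plays its best response:

$$
z_i=\sum_{j\in\hat{\mathcal V}}P_{ij}z_j\quad(i\in U),\qquad z_k=x_k(0)\quad(k\in D). \tag{3}
$$

Errors lie in the space $H$ of real vectors on $\hat{\mathcal V}$ that vanish on $D$. We equip $H$ with

$$
\langle f,g\rangle=\sum_{i\in U}w_if_ig_i,\qquad \|f\|=\langle f,f\rangle^{1/2}.
$$

This norm is a constant multiple of the $\tilde\pi$-norm of [1]. Define $Q:H\to H$ by $(Qf)_i=\sum_jP_{ij}f_j$ for $i\in U$. The entries of $Q$ are nonnegative, and

$$
\langle f,Qg\rangle=\sum_{(j,k)}w_{jk}f_jg_k=\langle Qf,g\rangle. \tag{4}
$$

## III. Networks with Stubborn Agents

### A. Equilibrium and convergence time

Let $Y(t)$ be the random walk on $\hat{\mathcal G}$ with transition matrix $P$. Write $\mathbb P_i$ for its law when $Y(0)=i$, and put $\tau=\inf\{t\ge0:Y(t)\in D\}$.

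For each $i\in U$, choose any self-avoiding oriented path $\gamma_i$ from $i$ to $D$. Such paths exist because $\hat{\mathcal G}$ is connected and $D\ne\emptyset$. Let $|\gamma_i|$ be the number of edges of $\gamma_i$, and let $|\gamma_i|_w=\sum_{(j,k)\in\gamma_i}1/w_{jk}$. The two congestions of [1] are the following maxima over oriented edges:

$$
\xi=\max_{(j,k)}\sum_{i:\,\gamma_i\ni(j,k)}w_i|\gamma_i|_w,\qquad
\eta=\max_{(j,k)}\frac1{w_{jk}}\sum_{i:\,\gamma_i\ni(j,k)}w_i|\gamma_i|.
$$

For a nonempty set $B\subseteq U$, let

$$
\psi(B)=\frac{\sum_{i\in B,\ j\in\hat{\mathcal V}\setminus B}w_{ij}}{\sum_{i\in B}w_i}.
$$

**Theorem 1.** *Let the network be finite, connected and undirected, with symmetric positive edge weights. Suppose that at least one agent is stubborn and at least one is not fully stubborn. Then $0\le\lambda_A<1$, and the following hold.*

*(a) There is exactly one equilibrium $x(\infty)$, and $x(t)$ converges to it. The time $\tau$ is almost surely finite, and each limiting opinion is the following convex combination of the stubborn agents' initial opinions:*

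$$
x_i(\infty)=\sum_{j\in\mathcal S_P}\mathbb P_i\big(Y(\tau)=u_j\big)\,x_j(0)+\sum_{j\in\mathcal S_F}\mathbb P_i\big(Y(\tau)=j\big)\,x_j(0).
$$

*(b) Give each edge of $\mathcal G$ the conductance $w_{ij}$. Attach to each stubborn agent $j$ a source of $x_j(0)$ volts with internal conductance $K_j$, the source being ideal when $K_j=\infty$. Then the voltage at $i$ is $x_i(\infty)$.*

*(c) The error $e(t)=x(t)-x(\infty)$ satisfies $\|e(t)\|\le\lambda_A^{\,t}\,\|e(0)\|$ for all $t\geq 0$.*

*(d) For every choice of the paths, $T\le\min(\xi,\eta)$.*

*(e) We have $1-\lambda_A\le\min_{\emptyset\ne B\subseteq U}\psi(B)$. Some minimizing set $B$ induces a connected subgraph.*

Parts (a), (b), (c) and (e) are Lemmas 3, 4, 5 and 8 of [1], and part (d) strengthens Lemmas 6 and 7. Ignoring orientations can only increase $\xi$ and $\eta$, so (d) holds under that convention too. Since $\lambda_A\le\exp(-1/T)$, part (c) shows that $\lceil TL\rceil$ rounds suffice to divide the error by $\exp(L)$, for any $L>0$. The theorem is proved in Appendix C.

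### B. The slowest error

One round of the dynamics applies $Q$ to the error. We therefore consider

$$
\sigma:=\max\{\|Qf\|:f\in H,\ \|f\|=1\},
$$

so that $\|Qf\|\le\sigma\|f\|$ for every $f\in H$. The first lemma, proved in Appendix A, finds a nonnegative vector that is multiplied by exactly $\sigma$.

**Lemma 1.** *There is a nonzero $\phi\in H$ with $\phi\ge0$ and $Q\phi=\sigma\phi$. Moreover, $\sigma=\lambda_A$.*

Along $\gamma_i$, the vector $\phi$ must fall from $\phi_i$ to zero. The second lemma, proved in Appendix B, turns these drops into a lower bound on $1-\sigma$.

**Lemma 2.** *Give each oriented edge a length $\ell_{jk}>0$, and let $\ell(\gamma_i)$ be the total length of $\gamma_i$. Put*

$$
\kappa=\max_{(j,k)}\frac1{w_{jk}\ell_{jk}}\sum_{i:\,\gamma_i\ni(j,k)}w_i\,\ell(\gamma_i).
$$

*Then $\kappa(1-\sigma)\ge1$. In particular, $\sigma<1$.*

### C. Sharpness of the bounds

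**Example 1.** Take the complete graph on $n\ge3$ agents, with unit weights and $K_i=K\in(0,\infty)$ for all $i$. Let $\gamma_i$ be the single edge $(i,u_i)$. Then

$$
\xi=\eta=\frac1{\psi(\mathcal V)}=\frac{n-1+K}{K}.
$$

Parts (d) and (e) force $T$ to equal this value. All three bounds are therefore attained, and the constant in (d) cannot be lowered.

Two remarks in [1], both outside its lemmas, need qualification. The first says that omitting the factor $2$ can give a value below the true convergence time. Part (d) rules this out. A possible source of the remark is Example 3 of [1], which records the congestion of the edge $(i,1)$ as $n-1$. The path $i\to1\to u_1$ has two edges, so the definition gives $2(n-1)$.

The second is a display after Lemma 5 of [1], according to which at least $(T-1)L$ rounds are needed to divide the error by $\exp(L)$. This fails in Example 1 with $K=1$, where $T=n$. Summing (1) over $i$ shows that $\sum_{i\in\mathcal V}x_i(t)$ is constant. Hence $e(t)$ sums to zero, and $e(t+1)=-e(t)/n$. So $\lceil L/\log n\rceil$ rounds suffice, which is fewer than $(n-1)L$ when $L\ge1$. Like Lemma 8 of [1], part (e) is a lower bound on the quantity $T$, not on the duration of each trajectory.

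## IV. Concluding Remarks

On an undirected network with stubborn agents, one estimate on the slowest error shows that the dynamics contract. The same estimate gives convergence, uniqueness of the equilibrium, absorption of the random walk and both upper bounds on $T$. Any upper bound obtained by inserting paths into Lemma 6 or 7 of [1] can be halved.

Connectivity serves only to supply the paths, so the proof also applies when every component contains a stubborn agent. Symmetry of the weights is used in (4) and (5), and we make no claim for asymmetric influence.

## Appendix A: Proof of Lemma 1

By compactness, some unit vector $f\in H$ has $\|Qf\|=\sigma$. Since $|Qf|\le Q|f|$, the unit vector $|f|$ attains the maximum as well, so we may take $f\ge0$.

By (4), $\langle f,Q^2f\rangle=\|Qf\|^2=\sigma^2$. Also $\|Q^2f\|\le\sigma^2$. Therefore

$$
\|Q^2f-\sigma^2f\|^2=\|Q^2f\|^2-2\sigma^4+\sigma^4\le0,
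$$

and $Q^2f=\sigma^2f$. If $\sigma>0$, the vector $\phi=\sigma f+Qf$ is nonnegative and nonzero, and $Q\phi=\sigma Qf+\sigma^2f=\sigma\phi$. If $\sigma=0$, take $\phi=f$.

Suppose that $Qv=\mu v$ with $v\neq0$, allowing complex values. Then $|\mu|\,|v|\le Q|v|$, so $|\mu|\le\sigma$. The matrix $A$ has zero rows outside $U$, and its $U\times U$ block is the matrix of $Q$. Its eigenvalues are thus those of $Q$ together with $|\mathcal S_F|$ zeros. Hence $\lambda_A=\sigma$. ∎

## Appendix B: Proof of Lemma 2

Take $\phi$ from Lemma 1, and let $a_{jk}=(\phi_j-\phi_k)^+$ be its drop along $(j,k)$. Then

$$
(1-\sigma)\|\phi\|^2=\langle\phi,\phi-Q\phi\rangle=\sum_{(j,k)}w_{jk}\,\phi_j(\phi_j-\phi_k)=\sum_{(j,k)}w_{jk}\,a_{jk}^2. \tag{5}
$$

The last equality holds because the two orientations of an edge together contribute $w_{jk}(\phi_j-\phi_k)^2$ to each side.

Since $\phi$ vanishes at the end of $\gamma_i$, we have $0\le\phi_i\le\sum_{(j,k)\in\gamma_i}a_{jk}$. The Cauchy–Schwarz inequality gives $\phi_i^2\le\ell(\gamma_i)\sum_{(j,k)\in\gamma_i}a_{jk}^2/\ell_{jk}$. Multiply by $w_i$, sum over $i\in U$, and use (5):

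$$
\|\phi\|^2\le\sum_{(j,k)}\frac{a_{jk}^2}{\ell_{jk}}\sum_{i:\,\gamma_i\ni(j,k)}w_i\,\ell(\gamma_i)\le\kappa\sum_{(j,k)}w_{jk}\,a_{jk}^2=\kappa(1-\sigma)\|\phi\|^2.
$$

Dividing by $\|\phi\|^2$ gives $\kappa(1-\sigma)\ge1$. Since $\kappa>0$, it follows that $\sigma<1$. ∎

## Appendix C: Proof of Theorem 1

*Part (d).* Lemmas 1 and 2 give $0\le\lambda_A=\sigma<1$ and $T\le\kappa$. The lengths $\ell_{jk}=1/w_{jk}$ give $\kappa=\xi$, and the lengths $\ell_{jk}=1$ give $\kappa=\eta$.

*Parts (a) and (c).* For $i\in\hat{\mathcal V}$, define

$$
h_i=\sum_{k\in D}\mathbb P_i\big(\tau<\infty,\ Y(\tau)=k\big)\,x_k(0).
$$

On $D$ we have $h=x(0)$. For $i\in U$, conditioning on the first step gives $h_i=\sum_jP_{ij}h_j$. So $h$ is an equilibrium.

Now let $z$ be any equilibrium. Then $x(t)-z\in H$, and subtracting (3) from (2) gives $x(t+1)-z=Q(x(t)-z)$. Hence

$$
\|x(t)-z\|\le\sigma^t\,\|x(0)-z\|\longrightarrow0.
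$$

A sequence has only one limit, so $z=h$. This proves convergence, uniqueness and (c).

Apply this to the case in which all initial opinions equal $1$. Every opinion then stays equal to $1$, so $1=h_i=\mathbb P_i(\tau<\infty)$. The coefficients defining $h_i$ therefore sum to one, which completes (a).

*Part (b).* A source with finite internal conductance $K_j$ is an ideal source at $u_j$, joined to $j$ by the conductance $K_j$. The circuit is thus $\hat{\mathcal G}$, with voltages $v_k=x_k(0)$ for $k\in D$. Kirchhoff's current law at $i\in U$ reads $\sum_jw_{ij}(v_i-v_j)=0$. These are the equations (3), whose only solution is $x(\infty)$.

*Part (e).* By (4) and the Cauchy–Schwarz inequality,

$$
\big(1-\psi(B)\big)\sum_{i\in B}w_i=\sum_{i,j\in B}w_{ij}=\langle\mathbf 1_B,Q\mathbf 1_B\rangle\le\sigma\|\mathbf 1_B\|^2=\lambda_A\sum_{i\in B}w_i.
$$

Thus $1-\lambda_A\le\psi(B)$. The numerator and the denominator of $\psi(B)$ are each additive over the connected components of $B$. Some component $B'$ therefore has $\psi(B')\le\psi(B)$, so a connected set attains the minimum. ∎
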